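# Minimax Stochastic Regret for Online Zeroth- and First-Order Bilevel Optimization: A Dimension Threshold for Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent methods for stochastic online bilevel optimization (OBO) evaluate each sample at several points to reduce variance. Their local regret bounds have a leading term of order $T^{1/3}$, but also depend on the variation of the gradients. We determine how far such bounds can be improved. Suppose the leader has $d$ variables, its objective has total variation at most $V\ge1$, and the follower's objective is observed exactly. With one sample per round, the minimax local regret is, up to logarithms,
$$\min\{(dT)^{1/3}V^{2/3},\ \sqrt{TV},\ T\}.$$
Variance reduction therefore improves on the square-root rate only for $d$ below about $\sqrt{T/V}$. The lower bound allows polynomially many queries per sample and uses strongly convex losses with additive noise. The matching algorithm takes two outer gradients per round and needs neither $V$ nor a bound on gradient variation. We also find the minimax regret for any polynomial number $N\ge4$ of function values per sample, and extend the first-order guarantee to noisy followers.

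## 1 Introduction

In bilevel optimization, a leader's cost depends on the optimal response of a follower. OBO [2, 3] lets both objectives change over $T$ rounds. In round $t$ the leader chooses $x_t\in\mathcal X\subset\mathbb R^{d}$ and is evaluated on
$$F_t(x):=f_t(x,y_t^*(x)),\qquad y_t^*(x):=\arg\min_{y\in\mathbb R^{d_2}}g_t(x,y).\tag{OBO}$$
Online single-level optimization (OSO) is the case where $f_t$ does not depend on $y$. Since $F_t$ may be nonconvex, performance is measured by local regret, the sum of squared projected gradients.

Nazari, Hou, Tarzanagh, Shen and Michailidis [1] study this regret without window smoothing. Their algorithm SOGD evaluates the current sample at two consecutive iterates, as in STORM [9]. For constant noise, they state the bound
$$O\big(T^{1/3}(1+V_T)+T^{2/3}\Psi_T\big).\tag{1}$$
Here $V_T$ is the variation of $F_t$. The term $\Psi_T$ is the variation $D_T$ of the outer gradients plus several variations of the follower. They give a similar bound for function-value feedback.

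For OSO, online stochastic gradient descent has regret of order $\sqrt{T(1+V_T)}$, with no gradient-variation term [7]. Can a method that reuses its sample keep the rate $T^{1/3}$ and also dispense with $D_T$? We show that the answer depends on the dimension, even when full gradients are observed.

| Result | Outer feedback per round | Follower | Local regret |
|---|---|---|---|
| SOGD [1] | 1 sample, 2 gradients | noisy | $T^{1/3}V+T^{2/3}\Psi_T$ |
| SF²OBO [6] | growing batches | noisy | $T^{2/3}+V+H_{2,T}$ |
| Online SGD [7] | 1 sample, 1 gradient | none | $\sqrt{TV}$ |
| **Theorem 2.5 (lower)** | 1 sample, polynomially many gradients | any | $\min\{(dT)^{1/3}V^{2/3},\sqrt{TV}\}$ |
| **Theorem 2.6 (upper)** | 1 sample, 2 gradients | exact | $\min\{(dT)^{1/3}V^{2/3},\sqrt{TV}\}$ |
| Bandit descent [8] | 1 sample, 2 values | none | $\sqrt{dTV}$ |
| **Theorem 3.1 (both)** | 1 sample, 4 values | exact | $\min\{dT^{1/3}V^{2/3},\sqrt{dTV}\}$ |

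*Table 1. Local regret without window smoothing, with $V=1+V_T$. Constants, logarithms and the trivial cap $T$ are omitted. Earlier bounds are quoted as stated by their authors and are not used in our proofs.*

**Our Contributions.**

- **A lower bound that grows with the dimension.** We hide future changes of the objective in directions that the learner cannot find in advance. In dimension $\tilde O(\sqrt T)$, one unit of total variation then forces regret $\Omega(\sqrt T)$ on every randomized algorithm (Theorem 2.5).
- **A matching algorithm without gradient variation.** We track the gradient at a geometric sequence of smoothing radii. This attains the lower bound up to logarithms for all $T$, $d$ and $V\ge1$ (Theorem 2.6). The rate is unchanged for a stationary noisy follower when $d\le\sqrt{TV}$ (Theorem 2.7).
- **The minimax rate with function values.** The same construction and algorithm settle the case of $N\ge4$ values per sample (Theorem 3.1).

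## 2 Stochastic OBO with First-Order Oracles

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $\|h\|_\infty:=\sup_{\mathcal X}|h|$. Projection onto $\mathcal X$ is $\Pi_{\mathcal X}$, and $\mathrm{clip}_R$ is projection onto $R\mathbb B$. The letters $c,C$ denote positive universal constants. $O(\cdot)$ hides the constants of our assumptions, and $\tilde O(\cdot)$ also hides logarithms of $T,d,d_2$.

**Setting.** The objectives $f_t=\mathbb E f_t(\cdot;\xi_t)$ and $g_t=\mathbb E g_t(\cdot;\zeta_t)$ are fixed in advance, and all samples are independent. In round $t$ the learner commits to $x_t$. It then queries $f_t(\cdot;\xi_t)$ at up to $N$ adaptively chosen points of $\mathcal X\times\mathbb R^{d_2}$, after which $\xi_t$ is discarded. In this section a query returns the value and the gradient.

The follower is *exact* if $g_t$ and its first two derivatives can be queried without noise. It is *noisy* if they are available only for one sample $\zeta_t$ per round. Following [1], for parameters $\alpha_t\in(0,1]$ let
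$$\text{BL-Reg}_T:=\sum_{t=1}^T\mathbb E\big\|\mathcal P_{\alpha_t}(x_t;\nabla F_t(x_t))\big\|^2,\qquad \mathcal P_\alpha(x;v):=\frac{x-\Pi_{\mathcal X}(x-\alpha v)}{\alpha}.$$
All our results hold for every choice of the $\alpha_t$.

**Assumption 2.1.** Each $g_t$ is twice continuously differentiable and $\mu$-strongly convex in $y$.

**Assumption 2.2.** For every sample, the maps $f_t(\cdot;\xi)$, $\nabla f_t(\cdot;\xi)$, $\nabla g_t(\cdot;\zeta)$ and $\nabla^2g_t(\cdot;\zeta)$ are $\ell$-Lipschitz. The variance of $\nabla_yg_t(x,y;\zeta_t)$ is at most $\sigma^2$.

**Assumption 2.3.** $|F_t|\le M$ on $\mathcal X$.

**Assumption 2.4.** $\mathcal X=\mathcal X_0+\mathbb B$ for a closed convex set $\mathcal X_0$.

The first three assumptions are those of [1], whose other variance bounds follow from the Lipschitz conditions. The fourth covers $\mathbb R^d$ and balls of radius at least one. It lets the algorithm probe around $x_t$ without leaving $\mathcal X$. By Lemma B.1, the sample objective
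$$\Phi_t(x):=f_t(x,y^*_t(x);\xi_t)$$
is $L$-Lipschitz and $L$-smooth for some $L=L(\ell,\mu)\ge1$.

We use the regularities
$$V_T:=\sum_{t=2}^T\|F_t-F_{t-1}\|_\infty,\qquad H_{2,T}:=\sum_{t=2}^T\sup_x\|y_t^*(x)-y^*_{t-1}(x)\|^2,$$
$$D_T:=\sum_{t=2}^T\Big(\sup_{x,y}\|\nabla_x(f_t-f_{t-1})\|^2+\sup_{x,y}\|\nabla_y(f_t-f_{t-1})\|^2\Big).$$
Our rates are expressed through
$$\mathcal R_q(d,V):=\min\big\{(q^2dTV^2)^{1/3},\ (qTV)^{1/2},\ T\big\},$$
where $q=1$ for gradient feedback.

**Lower bound.** Adding $\varepsilon\langle u,x\rangle$ to a loss, with $\|u\|\approx1$, shifts its gradient by $\varepsilon$ and costs variation $\varepsilon$. Suppose, however, that the loss already has this slope outside a slab $|\langle u,x\rangle|\le w$. Filling in the slab then costs only about $\varepsilon w$. For random $u$ and $w$ slightly above $d^{-1/2}$, all earlier queries fall inside the slab, so the learner cannot distinguish the two situations. We install $w^{-2}$ directions at once, which also costs about $\varepsilon w$ per direction. Smoothness requires $w\gtrsim\varepsilon$. These two limits on $w$ give the two regimes.

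**Theorem 2.5.** *Let $\mathcal X=\mathbb B$, $V>0$ and $\Lambda:=\log(10^5d(N+1)T)$. For every randomized algorithm with $N$ queries per round, there is an instance satisfying Assumptions 2.1–2.4 with $\ell=4$, $\mu=M=1$, $V_T\le V$ and $D_T\le V$ on which*
$$\text{BL-Reg}_T\ge c\,\mathcal R_1(d,V)/\Lambda .$$
*If $d\ge2\Lambda$, the bound improves to $c\,\mathcal R_1(d/\Lambda,V)$. In these instances $g_t=\frac12\|y\|^2$ is known, each $F_t$ is $\frac12$-strongly convex, and the noise $f_t(\cdot;\xi_t)-f_t$ is a linear function of $x$.*

**Multiscale Online Gradient Descent (MS-OGD).** Let $K:=\lceil\frac12\log_2T\rceil$ and $\rho_k:=2^{-k}$ for $0\le k\le K$. Level $k$ keeps an anchor $a_{k,t}\in\mathcal X$ within distance $\rho_k$ of $x_t$, and a center
$$b_{k,t}:=(1-\rho_k)a_{k,t}+\rho_k\Pi_{\mathcal X_0}(a_{k,t}).$$
By convexity, the ball $b_{k,t}+\rho_k\mathbb B$ lies in $\mathcal X$. All its points are within $3\rho_k$ of $x_t$. For $u$ uniform in $\mathbb B$, define the level-$k$ increment
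$$W_{k,t}:=\nabla\Phi_t(b_{k,t}+\rho_ku)-\nabla\Phi_t(b_{k-1,t}+\rho_{k-1}u),\tag{2}$$
omitting the second term when $k=0$. Let $\theta_{k,t}$ be its mean given the past. Then
$$\|W_{k,t}\|\le9L\rho_k,\qquad\Big\|\sum_{k=0}^K\theta_{k,t}-\nabla F_t(x_t)\Big\|\le3L\rho_K\le\frac{3L}{\sqrt T}.\tag{3}$$
Fine levels have little noise. Coarse levels are noisier, but their means barely move when $F_t$ changes slightly in sup norm.

Each level uses a standard adaptive forecaster [13, 14]. It receives vectors $Z_1,Z_2,\dots$ of norm at most a given radius $B$. Let $l_t(m):=\|m-Z_t\|^2$. For $s\le t$, let $m_t^{(s)}$ be the average of $Z_s,\dots,Z_{t-1}$, with $m^{(t)}_t=0$. The forecast is
$$m_t:=\frac{\sum_{s\le t}\pi_t^{(s)}m_t^{(s)}}{\sum_{s\le t}\pi_t^{(s)}},\qquad \pi_t^{(s)}:=\exp\Big(\frac1{8B^2}\sum_{i=s}^{t-1}\big[l_i(m_i)-l_i(m_i^{(s)})\big]\Big).\tag{4}$$

> **Algorithm 1: MS-OGD**
>
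> **Require:** $x_1\in\mathcal X$, $T$, $L$, and $Q\ge1$. Set $R_k:=9L\rho_k\sqrt Q$, $\Gamma:=Q(K+1)^3(1+\log T)$, $\gamma:=10^{-6}/\Gamma$ and $a_{k,1}:=x_1$. For each $k$, start a forecaster (4) with radius $B_k:=(K+1)R_k$.
>
> **For** $t=1$ **to** $T$ **do:**
>
> **S1.** Play $x_t$. From the forecasts $m_{k,t}$, form $\bar m_t:=\mathrm{clip}_L\big(\sum_km_{k,t}\big)$.
>
> **S2.** Draw $k_t$ uniformly from $\{0,\dots,K\}$. Give $(K+1)\,\mathrm{clip}_{R_{k_t}}(W_{k_t,t})$ to forecaster $k_t$, and give $0$ to the others.
>
> **S3.** Update
> $$\eta_t:=\frac\gamma{L^2}\sqrt{\frac{L^2+\sum_{s<t}\|r_s\|^2}T},\qquad x_{t+1}:=\Pi_{\mathcal X}(x_t-\eta_t\bar m_t),\qquad r_t:=\frac{x_t-x_{t+1}}{\eta_t}.$$
>
> **S4.** For each $k$, set $a_{k,t+1}:=x_{t+1}$ if $\|x_{t+1}-a_{k,t}\|>\rho_k$, and $a_{k,t+1}:=a_{k,t}$ otherwise.

With an exact follower, we compute each gradient in (2) to accuracy $T^{-1/2}$. This takes one query to $f_t(\cdot;\xi_t)$. It also takes logarithmically many gradient steps on the inner problem and on the linear system in $\nabla^2_{yy}g_t$.

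**Theorem 2.6.** *Under Assumptions 2.1–2.4 with an exact follower, Algorithm 1 with $Q=1$ makes two outer queries per round and guarantees*
$$\text{BL-Reg}_T\le\tilde O\big(\mathcal R_1(d,1+V_T)\big).$$

For a noisy follower, let $\Psi^g$ be a known upper bound on
$$H_{2,T}+\sum_{t=2}^T\sup_{x,y}\big(\|\nabla^2_{yy}(g_t-g_{t-1})\|^2+\|\nabla^2_{yx}(g_t-g_{t-1})\|^2\big).\tag{5}$$

**Theorem 2.7.** *Let Assumptions 2.1–2.4 hold with a noisy follower, and let $\|y_t^*(x_1)\|\le T$ for all $t$. Suppose follower samples may be stored and queried again. Algorithm 1 with $Q=1$ and the estimator of Appendix D.4 guarantees*
$$\text{BL-Reg}_T\le\tilde O\big(\mathcal R_1(d,1+V_T)+d+(dT)^{2/3}(\Psi^g)^{1/3}\big).$$

**Remark 2.8 (How Far the SOGD Bound Can Be Improved).** The leading term $T^{1/3}$ in (1) cannot be improved, even for $d=1$. In fixed dimension, $D_T$ can be removed and $V_T$ replaced by $V_T^{2/3}$. Removing $D_T$ necessarily costs a factor of about $d^{1/3}$, until the rate reaches $\sqrt{TV}$ at $d\approx\sqrt{T/V}$. In particular, for polynomial $N$ and $d=\tilde O(\sqrt T)$, there are instances with $V_T,\Psi_T\le1$ and regret $\Omega(\sqrt T)$.

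**Remark 2.9 (Noisy Followers).** Theorem 2.5 gives the follower to the learner, so it also applies when follower samples are stored. For a stationary noisy follower we have $\Psi^g=0$. Theorem 2.7 is then tight up to logarithms whenever $1\le V\le T$ and $d\le\sqrt{TV}$. This includes the whole range in which the rate depends on $d$.

## 3 Stochastic OBO with Function-Value Oracles

Now a query returns only a value. The learner obtains $N$ values of $f_t(\cdot;\xi_t)$ per round and may evaluate $g_t$ exactly. Set
$$q:=\max\{1,d/N\}.$$
For $v\in\mathbb B$, define $\varphi_{-1}(v):=0$ and
$$\varphi_k(v):=\frac{\Phi_t(b_{k,t}+\rho_kv)-\Phi_t(b_{k,t}-\rho_kv)}{2\rho_k}.$$
Let $n:=\min\{\lfloor N/4\rfloor,d\}$, and draw $v_1,\dots,v_n$ independently and uniformly from the unit sphere. ZO-MS-OGD is Algorithm 1 with (2) replaced by
$$W_{k,t}:=\frac dn\sum_{i=1}^n\big(\varphi_k(v_i)-\varphi_{k-1}(v_i)\big)v_i.\tag{6}$$
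Each value of $\Phi_t$ is computed to accuracy $1/(dT)$. This takes one outer query and logarithmically many finite-difference gradient steps on $g_t$.

**Theorem 3.1.**

*(a) With function-value feedback, Theorem 2.5 holds for every $N\ge1$ with $\mathcal R_q$ in place of $\mathcal R_1$.*

*(b) Let $N\ge4$ and $Q=Cq\log^2(2dT)$ for a large enough $C$. Under Assumptions 2.1–2.4, ZO-MS-OGD guarantees $\text{BL-Reg}_T\le\tilde O(\mathcal R_q(d,1+V_T))$.*

**Remark 3.2 (Optimal Dimension Dependence).** For constant $N\ge4$, the minimax regret is $\min\{dT^{1/3}V^{2/3},\sqrt{dTV},T\}$ up to logarithms. The rate $\sqrt{dTV}$ of [8] can thus be improved only for $d$ below about $(T/V)^{1/3}$. The method ZO-SOGD [1] uses outer batches that grow as $T^{1/3}$ to obtain its $T^{1/3}$ term. With an exact follower, four values of one outer sample suffice.

## 4 Conclusion

We determined, up to logarithms, the minimax local regret of stochastic OSO and of OBO with an exact follower under a variation budget. The benefit of reusing a sample decreases with the dimension and disappears at an explicit threshold.

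The results have three limitations. The noise level and condition number are treated as constants. The lower bound requires outer samples to expire after their round. Finally, we do not claim that the follower terms in Theorem 2.7 are optimal.

## A Related Work

**OBO.** Early analyses [2, 3, 4] use the window-smoothed regret of [10]. Our setting is that of [1]. Without noise, Jia, Wang and Chen [5] obtain regret $O(1+V_T)$ and a matching lower bound for hypergradient-based methods. With noise, Jia and Chen [6] obtain $O(T^{2/3}+V_T+H_{2,T})$ from $\tilde O(T^{5/3})$ first-order samples.

**Single-Level Regret under Variation Budgets.** The budget $V_T$ comes from [11], which obtains the rate $\sqrt{TV}$ for strongly convex losses and one noisy gradient per round. Guan, Zhou and Liang [7] prove local regret lower bounds, also for one query per round. These are the closest earlier lower bounds. Theorem 2.6 shows that they do not extend to two queries of a smooth sample in low dimension. The rates in [12] depend on the dimension when variation is measured in $L_p$, but this dependence leaves the exponent for the sup norm.

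**Techniques.** The forecaster is a version of the method of [13], and its use for sequences of bounded total variation is due to [14]. Telescoping over scales follows multilevel Monte Carlo [15], and nested anchors appear in [16]. Ball smoothing comes from [17], and the use of concentration for symmetric differences from [18].

Hiding random directions behind flat regions is standard in offline lower bounds [19, 20], and [21] hides directions from a reusable zeroth-order oracle. In those works, hiding forces the directions to be discovered in order. Here it reduces the variation paid for each change. Our estimation step is a Gaussian version of arguments in [22, 23], and the median step in Appendix D.4 follows [24].

## B Preliminary Lemmas

We use four standard inequalities, valid for $\tau>0$.

- **(F1)** [25] A standard Gaussian vector in $\mathbb R^d$ has norm above $\sqrt d+\tau$ with probability at most $e^{-\tau^2/2}$. The same holds for a $d\times p$ standard Gaussian matrix with threshold $\sqrt d+\sqrt p+\tau$.
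- **(F2)** [26] If $h$ is $\kappa$-Lipschitz and $v$ is uniform on the unit sphere of $\mathbb R^d$, then $\Pr(|h(v)-\mathbb Eh|>\tau)\le2e^{-cd\tau^2/\kappa^2}$.
- **(F3)** [27] The average of $n$ independent centered vectors of norm at most $b$ has norm above $\tau$ with probability at most $2e^{-n\tau^2/(2b^2)}$.
- **(F4)** [28] For symmetric $k\times k$ matrices, (F3) holds with the bound $2ke^{-n\tau^2/(8b^2)}$.

**Lemma B.1.** *The map $y_t^*$ and its Jacobian $J_t$ are $O(1)$-Lipschitz. The functions $\Phi_t$ and $F_t$ are $L$-Lipschitz and $L$-smooth for some $L=L(\ell,\mu)\ge1$, and $\mathbb E\nabla\Phi_t=\nabla F_t$.*

*Proof.* The implicit function theorem gives $J_t=-(\nabla_{yy}^2g_t)^{-1}\nabla^2_{yx}g_t$, evaluated at $(x,y_t^*(x))$. Hence $\|J_t\|\le\ell/\mu$, and both factors of $J_t$ are bounded and Lipschitz in $x$. The same is true of every factor in
$$\nabla\Phi_t(x)=\nabla_xf_t(x,y^*_t(x);\xi_t)+J_t(x)^\top\nabla_yf_t(x,y_t^*(x);\xi_t).\tag{7}$$
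Dominated convergence gives the claims about $F_t$. ∎

**Lemma B.2.** *Let $h=F_t-F_s$, and let $u$ be uniform in $\mathbb B$.*

*(a) If $b+\rho\mathbb B\subset\mathcal X$, then $\|\mathbb E\nabla h(b+\rho u)\|\le\sqrt d\,\|h\|_\infty/\rho$.*

*(b) For every $x\in\mathcal X$, $\|\nabla h(x)\|\le4\sqrt{L\|h\|_\infty}$.*

*Proof.* (a) For $v$ uniform on the unit sphere, the divergence theorem gives
$$\mathbb E\nabla h(b+\rho u)=\frac d\rho\,\mathbb E[h(b+\rho v)v].\tag{8}$$
Take the inner product with a unit vector $e$ and use $\mathbb E|\langle v,e\rangle|\le d^{-1/2}$.

(b) The case $h=0$ is trivial. If $\|h\|_\infty>4L$, use $\|\nabla h\|\le2L$. Otherwise let $\rho:=\sqrt{\|h\|_\infty/(4L)}\le1$ and $b:=(1-\rho)x+\rho\Pi_{\mathcal X_0}(x)$. For a unit vector $e$, the segment from $b-\rho e$ to $b+\rho e$ lies in $\mathcal X$. By the mean value theorem it contains a point $z$ with $|\langle\nabla h(z),e\rangle|\le\|h\|_\infty/\rho$. Since $\|z-x\|\le2\rho$ and $h$ is $2L$-smooth,
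$$|\langle\nabla h(x),e\rangle|\le\|h\|_\infty/\rho+4L\rho=4\sqrt{L\|h\|_\infty}.\qquad∎$$

## C Proof of the Lower Bounds

**Proof Roadmap.** We prove Theorems 2.5 and 3.1(a) together, with $q=1$ for gradients and $q=\max\{1,d/N\}$ for values. Throughout, $\mathcal X=\mathbb B$, $g_t=\frac12\|y\|^2$, and $f_t=F_t$ does not depend on $y$. Lemma C.1 verifies the assumptions and the budget. Lemma C.2 shows that future directions remain unseen, and Lemma C.3 shows that the current direction cannot be estimated in time. We assume $d\ge2\Lambda$ until Section C.4.

### C.1 The Hard Instances

Let $d':=\lfloor d/(2\Lambda)\rfloor\ge1$ and
$$\varepsilon:=\frac1{18}\min\Big\{1,\ \Big(\frac{qV\sqrt{d'}}T\Big)^{1/3},\ \Big(\frac{qV}T\Big)^{1/4}\Big\},$$
$$p:=\min\{d',\lfloor(18\varepsilon)^{-2}\rfloor\},\qquad w:=p^{-1/2},\qquad n:=\lceil q/\varepsilon^2\rceil .$$
These choices give
$$p\ge1,\qquad\varepsilon\sqrt p\le\tfrac1{18},\qquad\sqrt p\ge\min\{\sqrt{d'},\,1/(26\varepsilon)\}.\tag{9}$$
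Let $\psi$ be the odd function whose derivative is $0$ on $[0,w]$, rises linearly to $1$ on $[w,2w]$, and equals $1$ beyond $2w$. Then $\psi'$ is $\sqrt p$-Lipschitz and $|s-\psi(s)|\le3w/2$ for all $s$.

Split the rounds into blocks of length $n$, and group the blocks into epochs of $p$ blocks. The last block and the last epoch may be incomplete. Each epoch has its own independent matrix $U=[u_1,\dots,u_p]\in\mathbb R^{d\times p}$ with independent $\mathcal N(0,1/d)$ entries. In block $j$ of an epoch, set
$$F_t(x):=\tfrac12\|x\|^2+h_j(x),\qquad h_j(x):=\varepsilon\sum_{i\le j}\langle u_i,x\rangle+\varepsilon\sum_{i>j}\psi(\langle u_i,x\rangle).$$
The sample function is $F_t(x)+\langle\xi_t,x\rangle$, where
$$\xi_t:=\xi_t^\circ\,\mathbf 1\{\|\xi_t^\circ\|\le2\},\qquad \xi^\circ_t\sim\mathcal N(0,I/d).$$
By symmetry, $\mathbb E\xi_t=0$.

**Lemma C.1.** *If $\|U\|\le3$ in every epoch, the instance has all the properties listed in Theorem 2.5. Moreover, $\mathcal P_\alpha(x;\nabla F_t(x))=\nabla F_t(x)$ for all $x\in\mathbb B$ and $\alpha\in(0,1]$.*

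*Proof.* We have $\nabla h_j(x)=\varepsilon Ua(x)$, where $a_i(x)=1$ for $i\le j$ and $a_i(x)=\psi'(\langle u_i,x\rangle)$ for $i>j$. Here $\|a(x)\|\le\sqrt p$, and $a$ is $3\sqrt p$-Lipschitz. By (9),
$$\|\nabla h_j\|\le3\varepsilon\sqrt p\le\tfrac16,\qquad \mathrm{Lip}(\nabla h_j)\le9\varepsilon\sqrt p\le\tfrac12 .$$
Since $h_j(0)=0$, also $\|h_j\|_\infty\le3\varepsilon\sqrt p$. Thus $F_t$ is $\frac12$-strongly convex and $|F_t|\le1$. Every sample function is $4$-Lipschitz and $\frac32$-smooth on $\mathbb B$. The point $x-\alpha\nabla F_t(x)=(1-\alpha)x-\alpha\nabla h_j(x)$ lies in $\mathbb B$, so the projection is inactive.

Within an epoch, $h_j-h_{j-1}=\varepsilon(s-\psi(s))$ with $s=\langle u_j,x\rangle$. This has sup norm at most $3\varepsilon w/2$ and gradient norm at most $3\varepsilon$. Between epochs, the value and the gradient each change by at most $6\varepsilon\sqrt p$. There are at most $T/n$ block changes and $T/(np)$ epoch changes. Using (9),
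$$V_T\le\frac{7.5\,T\varepsilon}{n\sqrt p}\le\frac{7.5\,T}q\max\Big\{\frac{\varepsilon^3}{\sqrt{d'}},\,26\varepsilon^4\Big\}\le V,$$
$$D_T\le\frac{45\,T\varepsilon^2}n=6\varepsilon\sqrt p\cdot\frac{7.5\,T\varepsilon}{n\sqrt p}\le V.\qquad∎$$

### C.2 Future Directions Remain Unseen

Define an *ideal run* of the algorithm, with the same internal randomness, in which the queries of block $j$ are answered using
$$\tfrac12\|x\|^2+\Big\langle\varepsilon\sum_{i\le j}u_i+\xi_t^\circ,\ x\Big\rangle .$$
Let $\mathcal G$ be the event that the following three conditions hold:

1. $\|U\|\le3$ in every epoch.
2. $\|\xi_t^\circ\|\le2$ in every round.
3. For every epoch and every $j$, each point $z$ played or queried in block $j$ of the ideal run satisfies $|\langle u_i,z\rangle|<w$ for all $i>j$.

**Lemma C.2.** *We have $\Pr(\mathcal G^c)\le10^{-4}$. On $\mathcal G$ the real and ideal runs coincide, and $\nabla F_t(x_t)=x_t+\varepsilon\sum_{i\le j}u_i$ in block $j$.*

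*Proof.* Since $p\le d$, (F1) shows that conditions 1 and 2 each fail with probability at most $Te^{-d/2}$. In the ideal run, a point $z\in\mathbb B$ of block $j$ is independent of $u_i$ for $i>j$. Therefore
$$\Pr(|\langle u_i,z\rangle|\ge w)\le2e^{-d/(2p)}\le2e^{-\Lambda}.$$
There are at most $T(N+1)$ such points, so $\Pr(\mathcal G^c)\le(2T+2T(N+1)d)e^{-\Lambda}\le10^{-4}$.

On $\mathcal G$ the noise is never truncated, and every $\psi$ term vanishes near each point of the ideal run. Induction over the queries shows that the two runs receive the same answers. ∎

### C.3 The Current Direction Cannot Be Estimated

**Lemma C.3.** *Let round $t$ lie in block $j$. Let $\hat u$ be a function of the internal randomness, the ideal transcript before round $t$, and $u_1,\dots,u_{j-1}$. Then $\mathbb E\|\hat u-u_j\|^2\ge\frac12$.*

*Proof.* Condition on the internal randomness, the transcript of earlier blocks, and $u_1,\dots,u_{j-1}$. The law of $u_j$ is still $\mathcal N(0,I/d)$. In round $s$ of the block, the only unknown part of the sample function is $Y_s:=\varepsilon u_j+\xi^\circ_s$.

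With gradient feedback, give the learner all $d$ coordinates of $Y_s$. With value feedback, a query at $z$ reveals $\langle Y_s,z\rangle$, and we orthonormalize the queries within each round. In both cases a round yields at most $d/q$ measurements $\langle Y_s,e\rangle$ along adaptively chosen orthonormal vectors $e$. The number of measurements in the block before round $t$ is therefore at most $(n-1)d/q\le d/\varepsilon^2$.

Given $u_j$ and the earlier measurements, the measurement along $e_i$ has law $\mathcal N(\varepsilon\langle u_j,e_i\rangle,1/d)$. This holds because the noise is isotropic and $e_i$ is orthogonal to the earlier vectors of its round. Each $e_i$ is determined by the earlier measurements. Multiplying the likelihoods shows that the posterior of $u_j$ is Gaussian with precision matrix
$$\Sigma^{-1}=dI+d\varepsilon^2\sum_ie_ie_i^\top .$$
Its trace is at most $2d^2$. By Cauchy–Schwarz, $\operatorname{tr}\Sigma\ge d^2/\operatorname{tr}\Sigma^{-1}\ge\frac12$. The posterior mean-square error of any estimator is at least $\operatorname{tr}\Sigma$. ∎

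### C.4 Proof of Theorems 2.5 and 3.1(a)

**Case $d\ge2\Lambda$.** For round $t$ in block $j$ of the ideal run, let
$$\hat u_t:=\mathrm{clip}_3\Big(-x_t/\varepsilon-\sum_{i<j}u_i\Big).$$
On $\mathcal G$ we have $\|u_j\|\le3$, so Lemma C.2 gives $\|\nabla F_t(x_t)\|\ge\varepsilon\|\hat u_t-u_j\|$.

Since $\mathbb E\|u_j\|^4\le3$, we have $(\mathbb E\|\hat u_t-u_j\|^4)^{1/2}\le(3+3^{1/4})^2\le19$. Lemma C.3 and Cauchy–Schwarz then give
$$\mathbb E\big[\|\nabla F_t(x_t)\|^2\mathbf 1_{\mathcal G}\big]\ge\varepsilon^2\Big(\tfrac12-19\sqrt{\Pr(\mathcal G^c)}\Big)\ge\frac{\varepsilon^2}4 .$$
Sum over $t$. By averaging, there is a fixed choice of matrices, all of norm at most $3$, for which
$$\text{BL-Reg}_T\ge\frac{T\varepsilon^2}4=\frac{\mathcal R_q(d',V)}{1296}.$$
This instance is admissible by Lemma C.1. Both stated bounds follow from $d'\ge d/(4\Lambda)$.

**Case $d<2\Lambda$.** Take $\varepsilon:=\min\{\frac12,(V/(16T))^{1/3}\}$ and blocks of length $n:=\lceil1/(8\varepsilon^2)\rceil$. Each block has an independent uniform sign $s$. The sample function is $\frac12\|x\|^2+\xi_t[x]_1$, where $\xi_t\in\{-1,1\}$ has mean $\varepsilon s$. The assumptions hold and the projection is again inactive. Moreover $V_T\le2\varepsilon T/n\le V$ and $D_T\le4\varepsilon^2T/n\le V$.

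The Kullback–Leibler divergence between the two laws of $\xi_t$ is $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon^2$. By Pinsker's inequality, the two laws of $n-1$ samples are within total variation distance $\frac12$. Hence $s[x_t]_1\ge0$ with probability at least $\frac14$, and on that event $\|\nabla F_t(x_t)\|\ge\varepsilon$. Some choice of signs therefore gives
$$\text{BL-Reg}_T\ge T\varepsilon^2/4\ge c\min\{T,(TV^2)^{1/3}\}.$$
Since $(q^2d)^{1/3}\le d<2\Lambda$, this is at least $c\,\mathcal R_q(d,V)/(2\Lambda)$. ∎

## D Proof of the Regret Bounds for MS-OGD

**Proof Roadmap.** Lemma D.1 bounds the error of one forecaster. Lemma D.2 sums over levels and bounds the gradient error in terms of $V_T$ and the distance travelled. Lemma D.3 bounds the steps in terms of the gradient error. Proposition D.4 combines the two bounds and allows biased increments. Each theorem then reduces to a bound on the bias.

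### D.1 Bounds on the Forecasting Error

Let $\mathcal F_{t-1}$ be the history before round $t$. A sequence is *predictable* if its $t$-th term is $\mathcal F_{t-1}$-measurable.

**Lemma D.1.** *Run (4) on an adapted sequence $Z_t$. Let $\theta_t$ and $\beta_t$ be predictable, with $\|Z_t\|,\|\theta_t\|\le B$ and $\|\mathbb E[Z_t\mid\mathcal F_{t-1}]-\theta_t\|\le\beta_t$. Fix $\varepsilon>0$. Partition the rounds by opening a new interval whenever $\theta_t$ is more than $\varepsilon$ from its value at the start of the current interval. If $I$ is the number of intervals, then*
$$\mathbb E\sum_t\|m_t-\theta_t\|^2\le4T\varepsilon^2+6\,\mathbb E\sum_t\beta_t^2+32B^2(1+\log T)\,\mathbb EI .$$

*Proof.* The function $\exp(-l_t/(8B^2))$ is concave on $B\mathbb B$. Jensen's inequality gives $\sum_{s\le t}\pi_{t+1}^{(s)}\le\sum_{s\le t}\pi_t^{(s)}$. Since $\pi_t^{(t)}=1$, every weight is at most $T$. Thus, on any interval starting at $s$, the loss of $m_t$ exceeds that of $m_t^{(s)}$ by at most $8B^2\log T$.

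The average $m_{t+1}^{(s)}$ minimizes $l_s+\dots+l_t$. By induction on the length of the interval, $\sum_tl_t(m^{(s)}_{t+1})\le\sum_tl_t(\omega)$ for every $\omega$. With $i=t-s+1$,
$$l_t(m_t^{(s)})-l_t(m_{t+1}^{(s)})=\big(1-(1-1/i)^2\big)\,l_t(m_t^{(s)})\le8B^2/i .$$
So on every interval, the loss of $m_t$ exceeds that of any fixed vector by at most $16B^2(1+\log T)$. This holds for every realization.

Let $\omega_t$ be the value of $\theta$ at the start of the interval containing $t$, and let $\bar Z_t:=\mathbb E[Z_t\mid\mathcal F_{t-1}]$. Both $m_t$ and $\omega_t$ are predictable, so
$$\mathbb E\sum_t\big(\|m_t-\bar Z_t\|^2-\|\omega_t-\bar Z_t\|^2\big)=\mathbb E\sum_t\big(l_t(m_t)-l_t(\omega_t)\big)\le16B^2(1+\log T)\,\mathbb EI.$$
Finally, use $\|\omega_t-\bar Z_t\|^2\le2\varepsilon^2+2\beta_t^2$ and $\|m_t-\theta_t\|^2\le2\|m_t-\bar Z_t\|^2+2\beta_t^2$. ∎

### D.2 Bounds on the Gradient Error and the Projected Gradient

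Write $\widehat W_{k,t}$ for the increment actually computed in S2 when $k_t=k$. Suppose a predictable sequence $\beta_t$ satisfies
$$\big\|\mathbb E[\mathrm{clip}_{R_k}(\widehat W_{k,t})\mid\mathcal F_{t-1},k_t=k]-\theta_{k,t}\big\|\le\beta_t\quad\text{for all }k.\tag{10}$$
Define $e_t:=\bar m_t-\nabla F_t(x_t)$ and
$$\mathcal E:=\sum_t\|e_t\|^2,\qquad S:=\sum_t\|r_t\|^2,\qquad A:=\sum_t\|x_{t+1}-x_t\| .$$
We have $\|r_t\|\le\|\bar m_t\|\le L$. Hence $\eta_t$ is nondecreasing and at most $\gamma/L\le1/(2L)$, and all three sums are bounded.

**Lemma D.2.** *For $\varepsilon>0$, let $\kappa(\varepsilon):=\min\{2\sqrt d/\varepsilon,\ 64L/\varepsilon^2\}$. With $C_1:=10368$, we have $\mathbb E\mathcal E\le\Xi+2C_1L^2\Gamma\,\mathbb EA$, where*
$$\Xi:=18L^2+(K+1)^2\Big(8T\varepsilon^2+12\,\mathbb E\sum_t\beta_t^2\Big)+C_1L^2\Gamma\big(1+V_T\,\kappa(\varepsilon)\big).$$

*Proof.* Apply Lemma D.1 at level $k$, and let $I_k$ be the number of intervals. Consider consecutive interval starts $s<t$.

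Suppose first that the anchor of level $k$ or $k-1$ changes between $s$ and $t$. A change at level $k$ requires the iterates to travel more than $\rho_k$ since the previous change. So this case occurs at most $2A/\rho_k$ times.

Otherwise both centers are the same at times $s$ and $t$. Lemma B.2 with $h=F_t-F_s$ gives
$$\varepsilon<\|\theta_{k,t}-\theta_{k,s}\|\le\min\big\{2\sqrt d\,\|h\|_\infty/\rho_k,\ 8\sqrt{L\|h\|_\infty}\big\}.$$
Thus $\|h\|_\infty\ge\rho_k/\kappa(\varepsilon)$. These norms sum to at most $V_T$ over all pairs. Combining the two cases,
$$I_k\le\big(1+2A+V_T\,\kappa(\varepsilon)\big)/\rho_k .$$
Since $\|\nabla F_t\|\le L$, clipping in S1 does not increase the error. By (3),
$$\|e_t\|^2\le2(K+1)\sum_k\|m_{k,t}-\theta_{k,t}\|^2+18L^2/T.$$
Sum the bounds of Lemma D.1 and use $\sum_kB_k^2/\rho_k\le162L^2Q(K+1)^2$. ∎

**Lemma D.3.** *For every realization, $A\le\gamma(L^2+S)/L^2$ and $S\le8\mathcal E+S_0$, where*
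$$S_0:=\big(12L^2(2M+V_T)/\gamma\big)^{2/3}T^{1/3}.$$

*Proof.* The first claim follows from $A\le\eta_T\sqrt{TS}$.

For the second, the optimality condition of the projection gives $\langle\bar m_t,r_t\rangle\ge\|r_t\|^2$. Hence $\langle\nabla F_t(x_t),r_t\rangle\ge\frac34\|r_t\|^2-\|e_t\|^2$. Smoothness and $L\eta_t\le\frac12$ then give
$$\|r_t\|^2\le\frac2{\eta_t}\big(F_t(x_t)-F_t(x_{t+1})\big)+2\|e_t\|^2.\tag{11}$$
Let $\tau$ be the first round with $\sum_{t\le\tau}\|r_t\|^2\ge S/2$. Then $\sum_{t\ge\tau}\|r_t\|^2\ge S/2$. Since $\|r_\tau\|\le L$, also $\eta_\tau\ge(\gamma/L^2)\sqrt{S/(2T)}$.

Set $F_{T+1}:=F_T$ and $\phi_t:=F_t(x_t)+M\in[0,2M]$. Then
$$F_t(x_t)-F_t(x_{t+1})\le\phi_t-\phi_{t+1}+\|F_{t+1}-F_t\|_\infty .$$
As $1/\eta_t$ is nonincreasing, summation by parts gives $\sum_{t\ge\tau}(\phi_t-\phi_{t+1})/\eta_t\le2M/\eta_\tau$. Summing (11) from $\tau$ to $T$ yields
$$S/2\le2(2M+V_T)/\eta_\tau+2\mathcal E .$$
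If $S>8\mathcal E$, this implies $S^{3/2}\le8\sqrt2\,L^2(2M+V_T)\sqrt T/\gamma$, and so $S\le S_0$. ∎

**Proposition D.4.** *Under Assumptions 2.1–2.4 and (10), Algorithm 1 satisfies*
$$\text{BL-Reg}_T\le\tilde O\Big(\mathcal R_Q(d,1+V_T)+\mathbb E\sum_t\beta_t^2\Big).$$

*Proof.* Since $2C_1\Gamma\gamma\le\frac1{16}$, Lemmas D.2 and D.3 give
$$\mathbb E\mathcal E\le\Xi+(L^2+8\,\mathbb E\mathcal E+S_0)/16 .$$
Therefore $\mathbb E\mathcal E+\mathbb ES=O(\Xi+S_0)$.

The vector $r_t-\bar m_t$ lies in the normal cone of $\mathcal X$ at $x_{t+1}$. Thus $\mathcal P_\alpha(x_{t+1};\bar m_t-r_t)=0$ for every $\alpha>0$. The map $\mathcal P_\alpha(x;\cdot)$ is $1$-Lipschitz, so Lemma B.2(b) gives
$$\begin{aligned}\|\mathcal P_\alpha(x_{t+1};\nabla F_{t+1}(x_{t+1}))\|&\le\|\nabla F_{t+1}(x_{t+1})-\bar m_t+r_t\|\\&\le4\sqrt{L\|F_{t+1}-F_t\|_\infty}+\|e_t\|+\tfrac32\|r_t\| .\end{aligned}$$
Square and sum, noting that round $1$ contributes at most $L^2$. With $V:=1+V_T$, we obtain for every $\varepsilon>0$
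$$\text{BL-Reg}_T\le\tilde O\Big(T\varepsilon^2+QV\min\Big\{\frac{\sqrt d}\varepsilon,\frac1{\varepsilon^2}\Big\}+QV+(Q^2TV^2)^{1/3}+\mathbb E\sum_t\beta_t^2\Big).$$
If $QV>T$, then $\mathcal R_Q=T$ and the trivial bound $L^2T$ suffices. Otherwise $QV\le(Q^2TV^2)^{1/3}\le\mathcal R_Q$. The choice $\varepsilon^3=QV\sqrt d/T$ makes the first two terms $O((Q^2dTV^2)^{1/3})$. The choice $\varepsilon^4=QV/T$ makes them $O(\sqrt{QTV})$. The algorithm does not depend on $\varepsilon$, so the smaller bound holds. ∎

### D.3 Proof of Theorem 2.6

By (3), the exact increment has norm at most $R_k$. Clipping is nonexpansive, so errors of size $\delta$ in the two gradients give (10) with $\beta_t=2\delta$. Take $\delta=T^{-1/2}$ and apply Proposition D.4. ∎

### D.4 Proof of Theorem 2.7

If $d^2\Psi^g>T$, the claimed bound exceeds $T$ and is trivial. Assume $d^2\Psi^g\le T$. We estimate $(y_t^*,J_t)$ and substitute the result into (7).

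**The estimator.** All probes lie in $\mathcal X\cap(x_1+(T+3)\mathbb B)$. Fix a $1/T$-net $\mathcal C$ of this set with $\log|\mathcal C|=O(d\log2T)$. Let
$$\nu:=\lceil8\log(2T|\mathcal C|)\rceil,\qquad n_0:=\lceil3(\ell/\mu)\log2T\rceil,$$
$$n:=\max\Big\{n_0,\ \big\lceil\min\{T,(T/(d^2\Psi^g))^{1/3}\}\big\rceil\Big\},\qquad n_t:=\min\Big\{n,\Big\lfloor\frac{t-1}{2\nu}\Big\rfloor\Big\}.$$
If $n_t<n_0$, use the estimate $(0,0)$. This happens in $\tilde O(d)$ rounds.

Otherwise, let $z\in\mathcal C$ be nearest to the probe. Split the follower samples of the previous $2\nu n_t$ rounds into $\nu$ groups of size $2n_t$. Each group produces a pair $(\hat y,\hat J)$ as follows.

1. Using half of the group, take $n_t$ stochastic gradient steps in $y$ from $0$, at $x=z$, with step size $a:=3\log(2T)/(\mu n_t)\le1/\ell$. Call the result $\hat y$.
2. Average the Hessians of the other half at $(z,\hat y)$ to get $\hat H$. Set $\hat J:=-\hat H_{yy}^{-1}\hat H_{yx}$ if $\hat H_{yy}\succeq\frac\mu2I$, and $\hat J:=0$ otherwise.

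Measure pairs in the norm $\|y\|+\|J\|$. Among the $\nu$ pairs, return one that minimizes the radius of a ball around it containing more than half of them.

**Error of one group.** Fix $z\in\mathcal C$. Let $\Delta_t^2$ be $2\nu n_t$ times the contribution to (5) of the indices in $(t-2\nu n_t,t]$. By Cauchy–Schwarz, throughout the window, $y_s^*$ and the two Hessian blocks of $g_s$ are within $\Delta_t$ of their values at time $t$. Also $\sum_t\Delta_t^2\le(2\nu n)^2\Psi^g$.

Write $y^*:=y_t^*(z)$. An exact gradient step on $g_s(z,\cdot)$ is a $(1-a\mu)$-contraction, and it moves $y^*$ by at most $a\ell\Delta_t$. By convexity of the square, the iterates satisfy
$$\mathbb E\|y_{i+1}-y^*\|^2\le(1-a\mu)\,\mathbb E\|y_i-y^*\|^2+a\ell^2\Delta_t^2/\mu+a^2\sigma^2 .$$
Since $\|y^*\|=O(T)$ and $(1-a\mu)^{n_t}\le(2T)^{-3}$, we get $\mathbb E\|\hat y-y^*\|^2=\tilde O(1/n_t+\Delta_t^2)$.

Given $\hat y$, (F4) bounds the mean-square deviation of $\hat H$ from its mean by $\tilde O(1/n_t)$. The two blocks of this mean are within $\Delta_t+\ell\|\hat y-y^*\|$ of those of $\nabla^2g_t(z,y^*)$. Next, $\|\hat J-J_t(z)\|$ is at most a constant times the error in these blocks. This also holds when the test in step 2 fails, because that error is then at least $\mu/2$. Each pair therefore has mean-square error at most some $\delta_t^2=\tilde O(1/n_t+\Delta_t^2)$.

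**Uniform error.** Each pair is within $2\delta_t$ of the truth with probability at least $\frac34$, independently across groups. By Hoeffding's inequality, more than half of them are this close, except with probability $e^{-\nu/8}$. In that case the selected ball has radius at most $4\delta_t$ and contains one of these pairs. Its center is thus within $6\delta_t$ of the truth.

A union bound makes this true for all $z\in\mathcal C$, outside an $\mathcal F_{t-1}$-measurable event of probability at most $1/T$. Outside that event, the error in (7) is $O(\delta_t+1/T)$ at every probe and for every $\xi_t$. In all cases the error is $O(1)$, since $\|\hat J\|\le2\ell/\mu$. As in Section D.3, condition (10) holds with
$$\mathbb E\sum_t\beta_t^2=\tilde O\big(d+T/n+d^2n^2\Psi^g\big)=\tilde O\big(d+(dT)^{2/3}(\Psi^g)^{1/3}\big).$$
Proposition D.4 completes the proof. ∎

## E Proof of the Regret Bound for ZO-MS-OGD

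**Proof Roadmap.** Theorem 3.1(a) was proved in Appendix C. For part (b), we show that (6) has mean $\theta_{k,t}$ and is rarely clipped, and then apply Proposition D.4.

*Proof of Theorem 3.1(b).* First suppose that the values of $\Phi_t$ are exact. Condition on $\mathcal F_{t-1}$, on $k_t=k$ and on $\xi_t$. Let $h:=\varphi_k-\varphi_{k-1}$ and $L_k:=9L\rho_k$. We have
$$\nabla\varphi_k(v)=\tfrac12\big(\nabla\Phi_t(b_{k,t}+\rho_kv)+\nabla\Phi_t(b_{k,t}-\rho_kv)\big).$$
By the first bound in (3), $h$ is $L_k$-Lipschitz on $\mathbb B$. It is also odd, so $|h|\le L_k$ and its mean on the sphere is zero.

Let $Y_i:=d\,h(v_i)v_i$, so that $\|Y_i\|\le dL_k$. Identity (8), applied to $\Phi_t$, shows that $\mathbb EY_i$ equals the mean of (2) over $u$. Hence $\|\mathbb EY_i\|\le L_k$, and averaging over $\xi_t$ gives $\theta_{k,t}$.

Let $\lambda:=\log(2dT)$. By (F2), $\|Y_i\|\le CL_k\sqrt{d\lambda}$ except with probability $1/(d^2T)$. Let $Y_i'$ equal $Y_i$ when this bound holds and $0$ otherwise. Then $\|\mathbb EY_i'\|\le2L_k$. Since $n\le d$, we have $Y_i'=Y_i$ for all $i$ except with probability $1/(dT)$. Apply (F3) to $Y_i'-\mathbb EY_i'$ and use $d/n\le8q$. For a large enough constant in $Q$, this gives
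$$\Pr\big(\|W_{k,t}\|>R_k\big)\le\frac2{dT}.$$
Clipping therefore changes the mean by at most $2L_k/T$.

Errors of size $1/(dT)$ in the values change $W_{k,t}$ by at most $2/(T\rho_K)\le4/\sqrt T$. Thus (10) holds with $\beta_t=O(T^{-1/2})$. Proposition D.4 gives regret $\tilde O(\mathcal R_Q(d,1+V_T))$, which is $\tilde O(\mathcal R_q(d,1+V_T))$. ∎
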